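# An Algebrization Barrier for Search Versus Decision in Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Circuit expressions of logarithmic Kolmogorov complexity are learnable from membership queries exactly when the search problems of NE are solvable in E. Whether this follows from E = NE is an old question, for which Impagliazzo and Tardos excluded a relativizing proof. We exclude an algebrizing one. For each $\varepsilon>0$ we construct an oracle $A$, with multilinear extension $\tilde A$, such that $\mathrm{NE}^{\tilde A}\subseteq \mathrm E^A$, and yet finding a word of length $N$ in a certain set of $\mathrm P^A$ takes probabilistic time $2^{(1-\varepsilon)N}$ for infinitely many $N$, even with access to $\tilde A$. Relative to this oracle, deterministic polynomial-time learning of easy expressions takes $\Theta(n/\log n)$ rounds of NP queries. The barrier comes from a general theorem on two-party communication. If the solutions of a search problem can be checked cheaply, and can be found, whenever they exist, with $r$ rounds of $q$ parallel NP queries, then they can be found with no queries at a cost of $(q+1)^r$ times a polynomial. The unrelativized question remains open.

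## 1 Introduction

Complexity Theory is mostly written in terms of decision problems, although the task of interest is often to construct an object: a witness, a counterexample, or a short description of a language. For polynomial time little is lost in this way, since P = NP gives witnesses by prefix search. For exponential time the argument breaks down, because a prefix of a witness is too long to be part of an input. The statement that NE witnesses can be constructed in E, known as hypothesis $Q$ [3], may therefore be stronger than E = NE.

Balcázar, Buhrman and Hermo [6] showed that this gap governs a learning problem. The circuit expressions of Watanabe and Gavaldà [23], restricted to logarithmic polynomial-time Kolmogorov complexity, are learnable from membership queries if and only if $Q$ holds. They are always learnable with adaptive access to an NP oracle, and a learner with nonadaptive access would prove that E = NE implies $Q$. This ties the problem to the question of whether NP witnesses can be computed with parallel queries to NP [8].

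The known positive answers need extra resources or assumptions. Parallel queries suffice for a probabilistic algorithm [22, 7]. They suffice for a deterministic one if E requires nondeterministic circuits of exponential size [18, 21]. The search problems of NEXP are solvable in EXP if NEXP = AM [13]. On the negative side, Impagliazzo and Tardos [14] built an oracle under which E = NE and $Q$ fails, by generalizing a lower bound for parallel search (see [17]).

An ordinary oracle does not exclude a proof by arithmetization, the technique behind IP = PSPACE. Aaronson and Wigderson [1] introduced algebrization to capture such proofs; see [4, 10] for later developments. We show that they cannot close the gap either. To our knowledge, no barrier beyond relativization was known for these questions.

Section 3 contains the general principle. In two-party communication, NP queries can make a decision problem exponentially cheaper. We prove that a constant number of rounds of parallel NP queries gives at most a polynomial saving for *any* search problem whose solutions can be checked, provided that there is no promise on the input. Earlier deterministic simulations restrict the witnesses, asking that there be few of them [16] or few possible sets of them [11]. Ours has no such restriction. Lifting theorems for NP queries [12, 19] count queries rather than rounds, and the problems we consider are easy with a few adaptive queries. Our basic tool is the classical protocol of Aho, Ullman and Yannakakis [2].

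Section 4 constructs the oracle. We obtain $\mathrm{NE}^{\tilde A}\subseteq\mathrm E^A$, while at infinitely many lengths $N$ a search among $2^N$ words needs probabilistic time $2^{(1-\varepsilon)N}$. Here $\varepsilon$ is any positive constant fixed in advance, and it cannot be zero. A deterministic polynomial-time search with rounds of $q_1,\dots,q_r$ parallel NP queries must, infinitely often, satisfy $\sum_j\log(q_j+1)\ge N-O(\log N)$. This matches the obvious algorithm.

Section 5 returns to circuit expressions. Relative to our oracle it is easy to tell whether two easy expressions are equivalent, but learning them takes nearly exhaustive search, or else $\Theta(n/\log n)$ rounds of NP queries. For a second oracle, polynomial-time learning fails even though all NP instances with descriptions of a prescribed length $n^{o(1)}$ are easy to decide.

In Section 6 we add to E a function of exponential deterministic circuit complexity. Ren and Williams [20] ask whether hardness of this kind suffices to compute witnesses with parallel queries. We show that a positive answer cannot relativize. For this last result we do not obtain an algebrization barrier.

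## 2 Preliminaries

Words are binary, and $S^{=N}$ is the set of words of length $N$ in $S$. Logarithms are to base 2. The pair $\langle x,y\rangle$ has length $2|x|+2+|y|$. The classes E and NE correspond to deterministic and nondeterministic time $2^{O(n)}$. Hypothesis $Q$ says that, for every NE machine, an accepting computation on each accepted input can be found in deterministic time $2^{O(n)}$.

### Oracles and circuit expressions

Let $M_1,M_2,\dots$ list the nondeterministic oracle machines, with at most two choices per step. The query tape is erased after each query, so the queries made in $t$ steps have total length at most $t$. There is no other restriction on their length.

**Definition 1** The *multilinear extension* $\tilde A$ of a language $A$ is the oracle that, given a finite field $\mathbb F$ and a point $u\in\mathbb F^m$, returns
$$\sum_{a\in A^{=m}}\ \prod_{i:\,a_i=1}u_i\prod_{i:\,a_i=0}(1-u_i).$$

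All elements of a given field are written with the same number of bits. Hence a query about length $m$ has at least $m$ bits, and its answer is no longer than the query. On Boolean points $\tilde A$ agrees with $A$.

In the framework of [1], some machines receive $A$ and others a low-degree extension. In that of [4], all receive the multilinear extension in characteristic 2. We cover both by making the hypothesis true in its strongest form, $\mathrm{NE}^{\tilde A}\subseteq\mathrm E^A$, and the conclusion false in its weakest form, where the verifier uses $A$ and the solver uses $\tilde A$. Then E = NE holds and $Q$ fails relative to every oracle lying between $A$ and $\tilde A$ under polynomial-time Turing reductions.

One limitation of the framework should be noted. The inclusion NEXP ⊆ MIP is shown in [1] to algebrize only for machines whose queries have polynomial length. Our barrier does not exclude arguments that need it for unrestricted machines.

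*Circuit expressions* are built from Boolean circuits by union and Kleene star. They can be evaluated in polynomial time [23, 6].

**Definition 2** $\mathrm{KCE}^A_c$ is the set of circuit expressions $E$, with oracle gates for $A$, that a fixed universal machine prints within $|E|^c$ steps from a *seed* of at most $c\log|E|$ bits.

A learner receives a length bound $n$ and a size bound $m$ in unary. It asks membership queries about a target expression of size at most $m$, and must output an expression that agrees with the target up to length $n$. A probabilistic learner must do so with probability at least $2/3$.

### Communication

Alice holds $x\in X$ and Bob holds $y\in Y$, where $X$ and $Y$ are finite. A *rectangle* is a product of a set of rows $X'\subseteq X$ and a set of columns $Y'\subseteq Y$. The cost of a protocol is the largest number of bits exchanged. In a deterministic protocol the transcript determines the output, and the inputs consistent with a partial transcript form a rectangle. We call it the *current rectangle*.

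**Definition 3** Let $w\ge1$ be an integer. A subset of $X\times Y$ has *cost $w$* if it is a union of at most $2^w$ rectangles. A *search problem of cost $w$* is a family of at most $2^w$ rectangles $R_z$. We call $z$ a *solution* for $(x,y)$ if $(x,y)\in R_z$, and write $W$ for the set of inputs that have a solution. A protocol *solves* the problem if it outputs a solution on $W$ and "none" elsewhere.

Sets of small cost are the NP sets of communication complexity [5]. Costs add under intersection. Testing a proposed solution takes two bits. Solutions that are checked by a longer protocol also fit the definition, if we append the transcript to the solution.

**Definition 4** In the *coincidence problem* of length $N$, Alice and Bob hold functions $f,g:\{0,1\}^N\to\{0,1\}^N$. A solution is a pair $(z,v)$ with $f(z)=v=g(z)$.

This problem has cost $2N$. We say that a deterministic protocol *almost solves* a problem if it gives up on at most $1/8$ of the inputs and is correct on all the others.

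**Proposition 5** For $N\ge2$, every protocol that almost solves the coincidence problem has cost greater than $2^N$.

**Proof:** Put $M=2^N$. The fraction of inputs without a solution is $(1-1/M)^M\ge1/4$. So the protocol answers "none" on at least $1/8$ of all inputs.

Consider the rectangle of a transcript with this answer. For each $z$, the values $f(z)$ that occur in its rows and the values $g(z)$ that occur in its columns form disjoint sets. The densities of these two sets have product at most $1/4$. The rectangle therefore contains at most a fraction $4^{-M}$ of the inputs, and the cost is at least $2M-3>M$. $\square$

## 3 Removing parallel queries from search

We begin with the protocol of Aho, Ullman and Yannakakis, in the form that separates two disjoint sets. We recall its proof.

**Lemma 6** [2] Let $F$ and $G$ have costs $v$ and $w$, and no common point in a rectangle $R$. There is a protocol of cost at most $(v+2)(w+1)$ that, on each input in $R$, names one of the two sets that does not contain the input.

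**Proof:** Restrict all rectangles to $R$. Initially all rectangles of $G$ are *live*. In each step, Alice looks for a rectangle of $F$ that contains her row and shares rows with at most half of the live rectangles. If she finds one she announces it, and the live rectangles that share no row with it are discarded. Otherwise Bob tries the same with columns.

A rectangle of $F$ cannot share both a row and a column with a rectangle of $G$. Hence, if neither player succeeds, the input is not in $F$. A rectangle containing the input is never discarded, so if no live rectangle remains, the input is not in $G$. There are at most $w+1$ steps, of at most $v+2$ bits each. $\square$

**Lemma 7** Let $F_1,\dots,F_k$ have cost $w$ each, and no common point in a rectangle $R$. There is a protocol of cost at most $3(kw)^2$ that, on each input in $R$, names a set $F_j$ that is disjoint from the final rectangle.

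**Proof:** For $k=1$ there is nothing to do. Otherwise apply Lemma 6 to $F_1$ and $F_2\cap\dots\cap F_k$. All inputs with the same transcript get the same answer, so the current rectangle is disjoint from the set that was named. If this is $F_1$, stop. If not, continue with $F_2,\dots,F_k$ in the current rectangle. There are fewer than $k$ applications, each of cost at most $3w\cdot kw$. $\square$

Next we describe protocols that consult an NP oracle in rounds.

**Definition 8** A *scheme* is a finite tree with two kinds of inner nodes. At a *communication node*, one player sends a bit that depends on his or her input. A *query node* carries a list of $q$ subsets of $X\times Y$, and the players learn which of them contain the input. Each leaf carries a proposed solution or the word "fail".

It is a *$(C,P,w,L)$-scheme* if every query has cost $w$, and every path from the root has at most $C$ communication nodes, at most $P$ queries in total, and
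$$\prod_j (q_j+1)\le L,$$
where $q_1,q_2,\dots$ are the sizes of the query nodes on the path.

A round of $q$ queries has $2^q$ possible answers, enough to spell out a solution of $q$ bits. The main theorem of this section shows that, up to an overall polynomial, such a round saves only a factor $q+1$. We allow several schemes at once, in order to cover random bits and advice.

**Theorem 9** Consider a search problem of cost $w$. Let $\Pi_1,\dots,\Pi_m$ be $(C,P,w,L)$-schemes such that, on every input in $W$, at least one of them outputs a solution. Then a deterministic protocol with no queries solves the problem at cost at most
$$mL\,\bigl(m(C+2)+3(mP+1)^2w^2\bigr).$$

**Proof:** The protocol works in passes. Let $R$ be the current rectangle at the start of a pass.

1. Run each $\Pi_i$ from its root. Carry out its communication faithfully, but answer each query $F$ with "yes" if and only if $F\cap R\neq\emptyset$. These answers need no communication.
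2. Test the proposed solutions. If one is correct, output it.
3. Otherwise let $F_1,\dots,F_k$ be the queries answered "yes" in step 1. Apply Lemma 7 to $W,F_1,\dots,F_k$ in the current rectangle. If it names $W$, output "none". If it names a query, begin another pass.

To justify step 3, suppose that some input in the current rectangle belongs to $W\cap F_1\cap\dots\cap F_k$. All the answers "yes" are correct for this input. So are all the answers "no", because the input lies in $R$. It is also consistent with all the bits that were sent. Thus the runs in step 1 are its true runs, and by step 2 none of them gives a solution for it. This contradicts the hypothesis. So Lemma 7 applies, and every output of the protocol is correct.

It remains to count the passes on a fixed input. Consider the nodes of $\Pi_i$ that are visited in some pass. A communication node has only one visited child, since the input is fixed. At a query node with $q$ queries, the set of queries answered "yes" can only shrink from one visit to the next, because $R$ shrinks. Such a node has at most $q+1$ visited children. By induction on the height, at most $L$ leaves of $\Pi_i$ are ever visited.

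Every pass but the last ends by naming a query that was answered "yes" on the way to a leaf of some $\Pi_i$. That query is disjoint from all later rectangles, so this leaf is never visited again. Hence there are at most $mL$ passes. Steps 1 and 2 cost at most $m(C+2)$ bits, and step 3 at most $3(mP+1)^2w^2$. $\square$

**Corollary 10** Suppose that solutions of a search problem of cost $w$ can be found, whenever they exist, with $C$ bits of communication and $r\ge1$ rounds of $q\ge1$ parallel queries of cost $w$. Then the problem has a deterministic protocol of cost $O\bigl((q+1)^r(C+(qrw)^2)\bigr)$.

The factor $(q+1)^r$ is necessary. A coincidence can be found in $\lceil N/\log(q+1)\rceil$ rounds, by splitting the remaining candidates $z$ into $q+1$ intervals in each round, whereas without queries the cost exceeds $2^N$. It is also essential that outputs can be tested, since membership in $W$ is decided by a single query.

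We shall also need to let a scheme end with a probabilistic computation. The price is that the simulation gives up on a few inputs. The device of discarding the short side of a small rectangle is familiar from arguments with product distributions, such as [15].

**Theorem 11** Consider a search problem of cost $w$, and a $(C,P,w,L)$-scheme whose leaves carry public-coin protocols of cost at most $C$. Suppose that, on every input in $W$, the protocol at the leaf reached outputs a solution with probability at least $1/2$. Put $s=(P+1)w$. Then a deterministic protocol of cost $O(Ls(s+C))$ almost solves the problem.

**Proof:** We use the protocol of Theorem 9 with $m=1$, and change step 2. Let $R'$ be the current rectangle after step 1, and put
$$I=R'\cap W\cap F_1\cap\dots\cap F_k .$$
For every input in $I$, step 1 has reached the true leaf. Run the protocol at that leaf $d=4s+6$ times, testing each output and stopping if it is a solution. By averaging, the coins can be fixed, as a function of the transcript so far, so that at most $2^{-d}|R'|$ points of $I$ fail all $d$ trials.

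The transcripts divide the inputs of $R'$ that fail all trials into rectangles $R_1,R_2,\dots$ Put $\theta_i=|I\cap R_i|/|R_i|$. Then $\sum_i\theta_i|R_i|\le2^{-d}|R'|$.

The set $I\cap R_i$ is a union of at most $2^s$ subrectangles of $R_i$, each of relative size at most $\theta_i$. Each of them uses at most a fraction $\sqrt{\theta_i}$ of the rows of $R_i$, or at most that fraction of the columns. Mark those rows or columns. The players announce whether their inputs are marked, and give up if either is. Otherwise the current rectangle is disjoint from $I$, and step 3 proceeds as before.

By the Cauchy–Schwarz inequality, the number of inputs of $R'$ on which the players give up is at most
$$\sum_i2^s\sqrt{\theta_i}\,|R_i|\le 2^s\Bigl(\sum_i|R_i|\Bigr)^{1/2}\Bigl(\sum_i\theta_i|R_i|\Bigr)^{1/2}\le2^{-s-3}|R'|.$$
The rectangles $R'$ that occur in a given pass are disjoint, so each pass gives up on at most a fraction $2^{-s-3}$ of all inputs. As before there are at most $L$ passes. There are also at most $2^s$ passes, because $\prod_j(q_j+1)\le2^P$ on every path. The total fraction is thus at most $1/8$. Each pass costs at most $C+d(C+2)+2+3s^2$ bits. $\square$

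## 4 Search versus decision in exponential time

The oracle has two parts. One stores instances of the coincidence problem. The other records the answers to nondeterministic computations, in the usual way, at lengths that those computations cannot reach. We shall regard each level of this second part as one round of parallel queries.

Call $N$ *special* if it occurs in the sequence $N_0=2$, $N_{i+1}=2^{N_i}$. Put $t_j=2^{2^j}$ for $j\ge0$. Fix an integer $c\ge2$ and a nondecreasing function $\kappa$ with $\kappa(t)\le t$. The oracle $A$ consists of the following words.

* **Blocks.** For each special $N$ we shall choose functions $f_N,g_N:\{0,1\}^N\to\{0,1\}^N$. Let $e_i$ be the $i$-th unit vector of length $N$. Put $0ze_i$ in $A$ if bit $i$ of $f_N(z)$ is 1, and put $1ze_i$ in $A$ if bit $i$ of $g_N(z)$ is 1.
* **Codes of level $j$.** For each $x=\langle i,y\rangle$ with $|x|\le\kappa(t_j)$, put the word $x10\cdots0$ of length $t_j^c$ in $A$ if $M_i$ with oracle $\tilde A$ accepts $y$ within $t_j$ steps.

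Blocks have odd lengths and codes have even lengths. A computation of $t_j$ steps can reach only codes of levels below $j$. Hence the blocks determine $A$, by induction on the level.

The next lemma rests on the observation of [1] that two players can evaluate a multilinear extension of their joint input cheaply.

**Lemma 12** Fix a special $N$, the blocks below $N$, and a bound $T\le2^N$. Give $f_N$ to Alice and $g_N$ to Bob.

1. Let $t\le T$, and suppose that both players know the codes of length at most $t$. Then they can simulate $t$ steps of a deterministic machine with oracle $\tilde A$ using $2t$ bits. The set of inputs on which a given nondeterministic computation, run with these codes, accepts within $t$ steps has cost $3t$.
2. Put $\Lambda=\prod 2^{\kappa(t_j)+1}$, over all $j$ with $t_j^c\le T$. The players can learn all codes of length at most $T$ by rounds of queries of cost at most $3T^{1/c}$. These rounds contain fewer than $\Lambda$ queries in total, and satisfy $\prod_j(q_j+1)\le\Lambda$.

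The blocks above $N$ have no effect on these computations or codes.

**Proof:** The blocks above $N$ have length greater than $T$. In part 1, the only queries whose answers the players do not both know concern length $2N+1$. For these, the sum in Definition 1 splits into the terms whose word begins with 0, known to Alice, and the remaining terms, known to Bob. Each player sends one field element, so the total is at most $2t$ bits. A nondeterministic computation has at most $2^t$ sequences of choices, and each gives at most $2^{2t}$ accepting transcripts.

For part 2, use one round for each level, in increasing order. Level $j$ has fewer than $2^{\kappa(t_j)+1}$ possible codes. Given the answers for the lower levels, each is decided by a query of cost $3t_j$, by part 1. $\square$

Let $S$ be the set of words $z$ such that $0ze_i\in A\iff1ze_i\in A$ for all $i\le|z|$. Clearly $S\in\mathrm P^A$. For special $N$ we have $S^{=N}=\{z: f_N(z)=g_N(z)\}$, and at the other lengths $S$ contains every word.

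**Theorem 13** For every $\varepsilon\in(0,1)$ there is an oracle $A$ such that $S$ has words of every length and the following hold.

1. $\mathrm{NE}^{\tilde A}\subseteq\mathrm E^A$, and hence $\mathrm{NEXP}^{\tilde A}\subseteq\mathrm{EXP}^A$.
2. For every probabilistic machine with oracle $\tilde A$ there are infinitely many $N$ such that, on input $0^N$, it has probability less than $1/2$ of outputting a word of $S^{=N}$ within $2^{(1-\varepsilon)N}$ steps.
3. Let $D$ be a deterministic polynomial-time machine with oracle $\tilde A$ and an oracle in $\mathrm{NP}^{\tilde A}$. Let it receive $0^N$ and an auxiliary word of $\rho(N)$ bits, where $\rho$ is computable. Then there are a constant $b$ and infinitely many $N$ such that every run of $D$ that outputs a word of $S^{=N}$, using rounds of $q_1,\dots,q_r$ parallel NP queries, satisfies
$$3\rho(N)+\sum_{j=1}^r\log(q_j+1)\ \ge\ N-b\log N .$$

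In particular, the implications from E = NE to $Q$, and from EXP = NEXP to the solvability of NEXP search problems in EXP, do not algebrize.

**Proof:** Take $\kappa(t)=\log t$ and $c>11/\varepsilon$. If $J$ is the last level in the product defining $\Lambda$, then
$$\Lambda=\prod_{j\le J}2t_j\le t_J^3\le T^{3/c}.$$

Part 1 holds for every choice of blocks. Let $M_i$ run in time $2^{O(n)}$. Given $y$, put $x=\langle i,y\rangle$. Take the least $j$ such that $t_j$ is at least $2^{|x|}$ and at least the time bound of $M_i$ on $y$. Since $t_{j+1}=t_j^2$, we have $t_j^c=2^{O(|y|)}$. One query about a code of level $j$ now decides whether $M_i$ accepts $y$. The inclusion for NEXP follows by padding.

Parts 2 and 3 amount to countably many requirements. There is one for each probabilistic machine, and one for each choice of $\rho$, of a clocked machine $D$, and of a clocked machine for its NP oracle. List them so that each appears infinitely often.

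We choose the blocks in increasing order. For the next requirement on the list, we go to a sufficiently large special $N$, setting $f=g$ in the blocks that we skip. Then we choose a pair $(f_N,g_N)$ that has a coincidence and meets the requirement. By Lemma 12, later choices do not disturb it.

*A requirement of part 2.* Put $T=\lfloor2^{(1-\varepsilon)N}\rfloor$ and $U=2^{N/c}$. Suppose that the machine succeeds with probability at least $1/2$ for every pair that has a coincidence.

Consider the scheme that first learns the codes of length at most $T$. At each leaf, the players simulate $T$ steps of the machine with public coins. If it outputs a word $z$ of length $N$, Alice completes the proposed solution by sending $f_N(z)$. For large $N$, Theorem 11 applies with
$$L\le U^3,\qquad P+1\le U^3,\qquad w\le3U,\qquad C=2T+N.$$
It gives a protocol that almost solves the coincidence problem at cost $O(U^{11}T)$. Since $11/c<\varepsilon$, this is less than $2^N$ for large $N$, contrary to Proposition 5. So some pair with a coincidence defeats the machine, and we choose it.

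*A requirement of part 3.* Put $K=2^{N-3\rho(N)}/N^b$, with $b$ to be fixed below. If $K\le1$, the inequality is trivial and any pair with a coincidence will do. Otherwise $\rho(N)\le N$. So there is a constant $a\ge1$, independent of $b$, such that $T=N^a$ bounds both the running time of $D$ and the nondeterministic computations that answer its NP queries.

For each of the $m=2^{\rho(N)}$ auxiliary words, form a scheme that learns the codes of length at most $T$ and then simulates $D$. Each round of $D$ becomes a query node. The scheme stops with "fail" just before any round that would raise the product of the numbers $q_j+1$, over the rounds of $D$, above $K$. As before, Alice completes an output $z$ by sending $f_N(z)$.

These are $(2T+N,\ \Lambda+T,\ 3T,\ \Lambda K)$-schemes. If on every pair with a coincidence one of them succeeded, Theorem 9 would solve the coincidence problem at cost
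$$m^3K\,N^{O(1)}=2^N N^{O(1)-b}.$$
The exponent $O(1)$ does not depend on $b$. For large enough $b$ and $N$, this contradicts Proposition 5. We choose a pair with a coincidence on which all the schemes fail. Every successful run of $D$ then has $\prod_j(q_j+1)>K$, as required.

Finally, given $N$ in binary, an $\mathrm{NE}^A$ machine can guess and check a word of $S^{=N}$. By part 2, its accepting computations cannot be found with oracle $\tilde A$ in time $2^{(\log N)^{O(1)}}$. $\square$

The constant $\varepsilon$ in part 2 cannot be zero. Under E = NE one can decide whether $v$ is a prefix of a word of $S^{=N}$ in time $2^{a(|v|+\log N)}$, for some constant $a$. Put $\delta=1/(a+1)$. Finding the first $\delta N$ bits in this way, and the rest by exhaustive search, takes time $2^{(1-\delta)N}N^{O(1)}$.

For $\rho=0$, part 3 matches search by intervals up to the term $b\log N$. For a single round, it says that $N/3-O(\log N)$ random bits are needed to have any positive chance of success. The isolation method of Valiant and Vazirani uses $O(N)$ random bits and one round [22, 7]. Algebrizing arguments can therefore save at most a constant factor in its randomness, even for Kolmogorov-easy circuits.

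## 5 Learnability of easy circuit expressions

We now translate the theorem into statements about learning. The passage from a learner to a search algorithm, and the learner used for the upper bound, follow [6].

**Corollary 14** For every $\varepsilon\in(0,1)$ there are an oracle $A$ and a constant $c_0$ with the following properties.

1. For each $c$, given $0^n$ and two expressions in $\mathrm{KCE}^A_c$, one can decide in polynomial time with oracle $A$ whether they agree up to length $n$.
2. No probabilistic learner with oracle $\tilde A$ learns $\mathrm{KCE}^A_{c_0}$ from membership queries in time $2^{(1-\varepsilon)n}m^{O(1)}$.
3. Every deterministic polynomial-time learner for $\mathrm{KCE}^A_{c_0}$, with membership queries, oracle $\tilde A$, and an oracle in $\mathrm{NP}^{\tilde A}$, uses $\Omega(n/\log n)$ rounds of NP queries for infinitely many $n$, with $m$ polynomial in $n$. For each $c$, $O(n/\log n)$ rounds suffice to learn $\mathrm{KCE}^A_c$.

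**Proof:** Take the oracle of Theorem 13 for $\varepsilon/2$.

For part 1, find seeds for the two expressions by exhaustive search. The seeds, together with $n$ and the sizes of the expressions in binary, form a word of logarithmic length. Disagreement is an $\mathrm{NE}^A$ property of that word, so Theorem 13(1) applies.

For part 2, note that $S^{=N}$ is accepted by a polynomial-size circuit with oracle gates that can be printed from $N$. The conjunction of this circuit with the constant 0 accepts nothing. Both circuits belong to $\mathrm{KCE}^A_{c_0}$ for a suitable $c_0$.

Run the learner with $n=N$ and a common size bound for these two targets, and answer all its membership queries with "no". Output any queried word that belongs to $S^{=N}$. The learner produces an expression that is empty up to length $N$ with probability at least $2/3$ on the empty target, and at most $1/3$ on the target $S^{=N}$. The two runs are identical unless a word of $S^{=N}$ is queried. So our simulation finds such a word with probability at least $1/3$, and two trials find one with probability at least $5/9$. The stated running time would contradict Theorem 13(2).

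For a deterministic learner the same simulation always succeeds. Each round has polynomially many queries, so Theorem 13(3) with $\rho=0$ gives the lower bound in part 3.

For the upper bound, generate the polynomially many candidate expressions from their seeds. For all pairs of candidates in parallel, search for a word of length at most $n$ on which they differ, splitting the remaining words into $n+1$ intervals in each round. This takes $O(n/\log n)$ rounds. Ask membership queries about the words found. Any candidate consistent with the answers agrees with the target up to length $n$. $\square$

The hypothesis E = NE makes decision easy for instances with descriptions of logarithmic length. One might hope to obtain learnability by assuming this for longer descriptions, such as polylogarithmic seeds. The barrier persists at every subpolynomial length.

**Theorem 15** Let $k$ be nondecreasing, with $k(n)=n^{o(1)}$. There is an oracle $A$ such that:

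1. every set in $\mathrm{NP}^{\tilde A}$ whose members all have the form $\langle y,0^n\rangle$ with $|y|\le k(n)$ belongs to $\mathrm P^A$;
2. for some $c_0$, no probabilistic polynomial-time learner with oracle $\tilde A$ learns $\mathrm{KCE}^A_{c_0}$ from membership queries.

**Proof:** Use the construction of Section 4 with $c=2$ and $\kappa(t)=\min\{t,(k(t)+\log t)^2\}$.

For a set as in part 1, let $M_i$ accept $\langle n,y\rangle$, with $n$ in binary, exactly when $\langle y,0^n\rangle$ is in the set. For large $n$ and $|y|\le n$, it runs in time $n^a$ for some $a\ge1$. Take the least $j$ with $t_j\ge n^a$, and put $x=\langle i,\langle n,y\rangle\rangle$. Accept if the word $x10\cdots0$ of length $t_j^2$ exists and belongs to $A$.

This test never accepts a non-member. A member with $n$ large has $|x|=O(k(n)+\log n)$, so $|x|\le\kappa(n)\le\kappa(t_j)$ and it is accepted. The finitely many remaining members go into a table.

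For part 2, treat the requirements as in Theorem 13(2), with one requirement for each probabilistic machine and each polynomial bound $T=N^a$. At most $1+\log\log T$ levels are within reach, and $\kappa(T)=N^{o(1)}$. Hence $\Lambda=2^{N^{o(1)}}$, and the protocol given by Theorem 11 would have cost $2^{N^{o(1)}}$. Proposition 5 again allows each requirement to be met. The reduction in Corollary 14(2) completes the proof. $\square$

The bound on $k$ cannot be raised to $n^\delta$ for any $\delta>0$. By padding, part 1 would then give $\mathrm P^A=\mathrm{NP}^A$, and learning would be easy.

## 6 Search in the presence of hard functions

Witnesses can be computed with parallel queries if E is exponentially hard for nondeterministic circuits [18, 21]. Ren and Williams [20] ask whether it is enough that $\mathrm E^{\mathrm{NP}}_{tt}$, a class containing E, be exponentially hard for deterministic circuits. We show that no relativizing argument can prove this.

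The idea is to protect the entries of each block with passwords, so that a small circuit can read very few of them. The size of a circuit is the length of its encoding.

**Theorem 16** There is an oracle $A$ with $\mathrm E^A=\mathrm{NE}^A$ such that:

1. some set in $\mathrm E^A$ has no $A$-oracle circuit of size at most $2^{n/4}$ at any sufficiently large length $n$;
2. for some $S'\in\mathrm P^A$, no deterministic polynomial-time machine with oracle $A$ and one round of queries to $\mathrm{NP}^A$ finds, on input $0^n$, a word of length $n$ in $S'$ whenever there is one.

In particular, $Q$ fails relative to $A$.

**Proof:** We change the layout used for Theorem 13 in two ways.

First, for each special $N$, give every $z\in\{0,1\}^N$ a password $\pi(z)\in\{0,1\}^{9N}$. Store the bits of $f_N(z)$ and $g_N(z)$ at the words $0z\pi(z)e_i$ and $1z\pi(z)e_i$, and put the marker $0z\pi(z)0^N$ in $A$. The length $11N+1$ is odd, because special numbers are even. Let $S'$ consist of the words $zp$, with $|p|=9|z|$, such that $0zp0^{|z|}\in A$ and $0zpe_i\in A\iff1zpe_i\in A$ for all $i$.

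Second, for each $n$ store a function $h_n:\{0,1\}^n\to\{0,1\}$, by putting the word $y10\cdots0$ of length $6\cdot2^n$ in $A$ when $h_n(y)=1$. These lengths are used for nothing else, and the functions $h_n$ define a set in $\mathrm E^A$.

We shall fix the passwords and the functions $h_n$ so that part 1 holds for *every* choice of the $f_N$, the $g_N$ and the codes. They are then known to both players, and Lemma 12 and the proof of Theorem 13 apply as before. A word of length $10N$ in $S'$ gives a coincidence of $f_N$ and $g_N$. So we obtain $\mathrm E^A=\mathrm{NE}^A$ and part 2.

Choose the passwords independently and uniformly at random. Fix a large $n$, and put $\sigma=2^{n/4}$ and $m=\lceil2^{n/2}\rceil$. A circuit of size at most $\sigma$ asks only about words of length at most $\sigma$. At most one special $N$ satisfies $n/3<N\le\sigma$. If it exists, call its block *large*.

A *setting* consists of such a circuit, together with possible contents for all lengths up to $\sigma$ other than that of the large block. The circuit, the codes and the stored functions take $O(\sigma)$ bits to describe. The smaller blocks, including their passwords, take $O(n2^{n/3})$ bits. So there are at most $2^m$ settings.

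Given a setting and a large block, evaluate the circuit on all $2^n$ inputs in a fixed order. This makes at most $\sigma2^n\le2^{6N}$ queries. Call a query to the large block a *discovery* if it contains some $z$ with its correct password, and it is the first query to do so for that $z$.

Record each discovery by its position among the queries and by the values $f_N(z)$ and $g_N(z)$. There are at most $2^{8N}$ possible records. The setting and the first $i$ records determine the run up to the next discovery, without knowledge of the passwords. Indeed, a discovered password is read off the query itself, queries that contain it are answered from the record, and all other queries to the block receive the answer "no".

Thus a setting and a list of $m$ records determine $m$ pairs $(z,p)$. If the list comes from a real run, the words $z$ are distinct and each $p$ equals $\pi(z)$. For a fixed setting and list, this has probability at most $2^{-9Nm}$. So the probability that some setting and some $f_N,g_N$ lead to $m$ discoveries is at most
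$$2^m\cdot2^{8Nm}\cdot2^{-9Nm}\le2^{-m}.$$
The sum of these bounds over all large $n$ is less than 1. Fix passwords for which none of these events occurs.

Now the function computed by a circuit of size at most $\sigma$ is determined by a setting and fewer than $m$ records. If there is no large block, the setting alone determines it. Since $N\le\sigma$, the number of such functions is at most
$$2^{m+8\sigma m}=2^{O(2^{3n/4})}.$$
For large $n$ this is less than $2^{2^n}$, and we take $h_n$ to be none of them. $\square$

The passwords offer no protection against queries to $\tilde A$, since one such query can depend on an entire block. We do not know whether Theorem 16 remains true when the circuits in part 1 have gates for $\tilde A$.
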